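# The Exact Regret of BelMan: From Consistency to Optimal Exposure in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** BelMan, due to Basu, Senellart and Bressan, is a Bayesian bandit algorithm built from two information projections and controlled by one parameter, the exposure. Its main theorem asserts $o(T)$ regret, and its asymptotic efficiency was left open. We determine its regret for Bernoulli rewards and, through resampling, for bounded rewards. For decreasing deterministic exposures we give a necessary and sufficient condition for consistency. The published exposure satisfies it exactly when the best suboptimal mean is at most $1/2$. Doubling that exposure gives consistency on every instance, with regret $T^{1-\Delta_{\min}+o(1)}$. We compute the leading constant and show that the exponent is optimal among such exposures. We then construct a data-driven exposure under which the otherwise unchanged algorithm has regret $(C(\mu)+o(1))\log T$, and prove that no uniformly good exposure rule has a smaller constant. This constant is the Lai–Robbins constant for two arms, but can exceed it by a factor exponential in the number of arms. Finally, projecting a tilted Jeffreys prior in place of the barycentre attains the Lai–Robbins constant for any number of arms.

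## 1 Introduction

In the *stochastic multi-armed bandit* problem [Rob52], an agent repeatedly samples one of $K$ unknown reward distributions. Its *regret* $R_T$ is the expected reward lost in $T$ rounds relative to always playing a best arm. A strategy is *asymptotically consistent* if $R_T=o(T)$. It is *asymptotically efficient* if its regret matches the lower bound $C_{\mathrm{LR}}(\mu)\log T$ of Lai and Robbins [LR85].

The authors of [BSB19] proposed a geometric strategy, *BelMan*. It forms a barycentre of the arms' posteriors, tilts it towards high rewards by a factor $\exp(X/\tau(t))$, and plays the arm closest to the result in KL-divergence. The parameter $\tau(t)$ is the *exposure*. Their main theorem (Theorem 3) asserts consistency for bounded rewards when $\tau(t)=1/(\log t+c\log\log t)$. It gives no rate, and they leave asymptotic efficiency to future work. We know of no later analysis of the algorithm.

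**Our contribution.** We replace this theorem by matching upper and lower bounds. Let $\mu'$ be the largest suboptimal mean and $\Delta_{\min}$ the smallest positive gap.

| Algorithm and exposure | Regret | Theorem |
|---|---|---|
| BelMan, published exposure | $o(T)$ if $\mu'\le 1/2$, and $\Theta(T)$ otherwise | 1 |
| BelMan, twice the published exposure | $\Theta(T^{1-\Delta_{\min}}(\log T)^{-c\Delta_{\min}})$, with exact constant | 2 |
| BelMan, best data-driven exposure | $(C(\mu)+o(1))\log T$ | 3 |
| Jeffreys variant, data-driven exposure | $(C_{\mathrm{LR}}(\mu)+o(1))\log T$ | 5 |

Theorem 3 is the main result. It reduces the regret of BelMan from sublinear to logarithmic by changing only the exposure, and its constant is optimal on every instance. Theorem 4 then settles the efficiency question for Bernoulli bandits: some exposure rule makes BelMan asymptotically efficient if and only if $K=2$.

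Section 2 controls the two projections uniformly over histories and exposures, and derives the consistency criterion. Section 3 gives the regret bounds, and Section 4 extends them to bounded rewards. All proofs are in the supplementary material.

## 2 Methodology

**Bandit Problem.** An *instance* is a vector $\mu\in(0,1)^K$ of Bernoulli means, not all equal, with $K\ge2$. Other ties are allowed. Write
$$\mu^*=\max_a\mu_a,\quad \Delta_a=\mu^*-\mu_a,\quad S=S(\mu)=\{a:\Delta_a>0\},\quad k^*=K-|S|,\quad \mu'=\max_{a\in S}\mu_a .$$
If $N_a(T)$ counts the plays of arm $a$ in $T$ rounds, then $R_T=\sum_a\Delta_a\mathbb E N_a(T)$. With $\mathrm{kl}$ the Bernoulli KL-divergence, put
$$d_a=\mathrm{kl}(\mu_a,\mu^*),\qquad C_{\mathrm{LR}}(\mu)=\sum_{a\in S}\Delta_a/d_a .$$

As in [BSB19], the priors are uniform. At the start of round $t$ the belief on arm $a$ is $b^a=\mathrm{Beta}(\alpha_a,\beta_a)$, where $\alpha_a-1$ and $\beta_a-1$ count its successes and failures. We suppress $t$ and write
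$$n_a=\alpha_a+\beta_a=N_a(t-1)+2,\qquad m_a=\alpha_a/n_a,\qquad v_a=n_am_a(1-m_a).$$
Note that $1/2\le v_a\le n_a/4$. Expectation under $b^a$ is denoted by $\mathbb E_a$.

**BelMan: The Two Projections.** Let $f_\theta$ be the Bernoulli mass function. The *belief-reward distribution* of arm $a$ is $\mathbb P^a(X,\theta)=b^a(\theta)f_\theta(X)$. We work with the inverse exposure $\gamma_t=1/\tau(t)\in[0,\infty)$.

> **Algorithm 1 (BelMan [BSB19]).** In round $t$:
> 1. *Reverse I-projection.* Among the distributions $\bar{\mathbb Q}(X,\theta)\propto\theta^{\bar\alpha-1}(1-\theta)^{\bar\beta-1}f_\theta(X)e^{\gamma_tX}$ with $\bar\alpha,\bar\beta>0$, choose the one minimising $\sum_aD_{\mathrm{KL}}(\mathbb P^a\|\bar{\mathbb Q})$.
> 2. *I-projection.* Play an arm minimising $D_{\mathrm{KL}}(\mathbb P^a\|\bar{\mathbb Q})$, and update its belief.

**Pseudobelief: An Exposure-Free Identity.** The distribution $\mathrm{Beta}(\bar\alpha,\bar\beta)$ is the *pseudobelief*. Put
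$$\rho=e^{-\gamma_t},\qquad u=\tfrac1K\textstyle\sum_a\mathbb E_a\log\theta,\qquad w=\tfrac1K\sum_a\mathbb E_a\log(1-\theta).$$
Jensen's inequality gives $e^u+e^w<1$. Up to a constant and a factor $K$, the objective of Step 1 is
$$F(\bar\alpha,\bar\beta)=\log\int_0^1\theta^{\bar\alpha-1}(1-\theta)^{\bar\beta-1}\{\theta+\rho(1-\theta)\}\,d\theta-\bar\alpha u-\bar\beta w .$$
Let $\psi$ be the digamma function and $\chi(x)=x(\log x-\psi(x))$. We use the standard facts that $1/2<\chi(x)<1$ for $x>0$ and that $\chi(x)\to1/2$ as $x\to\infty$ [Alz97].

**Lemma 1 (Pseudobelief).** *For $\rho\in[0,1]$ and $e^u+e^w<1$, the function $F$ has a unique minimiser on $[0,\infty)^2$, which is continuous in $(\rho,u,w)$. If $\rho>0$, both its coordinates are positive, and with $\bar n=\bar\alpha+\bar\beta$ and $\bar m=\bar\alpha/\bar n$,*
$$\bar\alpha(\log\bar m-u)+\bar\beta(\log(1-\bar m)-w)=\chi(\bar\alpha)+\chi(\bar\beta)-\chi(\bar n)<\tfrac32 .\tag{1}$$

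For $\gamma\in[0,\infty]$, let $(\bar\alpha_\gamma,\bar\beta_\gamma)$ be the minimiser for $\rho=e^{-\gamma}$ and the limiting values $u=\frac1K\sum_a\log\mu_a$ and $w=\frac1K\sum_a\log(1-\mu_a)$. These satisfy $e^u+e^w<1$ because the means are not all equal.

**Definition 1 (Weights).** The *weight* of arm $a$ at inverse exposure $\gamma<\infty$ is
$$W_a(\gamma)=e^{2\gamma\mu_a}\omega_a(\gamma),\qquad\text{where}\quad\omega_a(\gamma)=\mu_a^{2\bar\alpha_\gamma-1}(1-\mu_a)^{2\bar\beta_\gamma-1}.$$

By Lemma 1, $\omega_a$ is positive and continuous on $[0,\infty]$.

**I-projection: A Law of Proportions.** We say that *the beliefs concentrate* when $m\to\mu$ and $\min_an_a\to\infty$. The next lemma shows that BelMan then drives the counts towards the proportions given by the weights. Let $c_0=e^{3K+4}$.

**Lemma 2 (Arm selection).** *Suppose BelMan plays arm $j$ at inverse exposure $\gamma$. After any history and for every arm $a$,*
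$$v_j\le c_0\,v_a\,e^{2\gamma(m_j-m_a)}.\tag{2}$$
*As the beliefs concentrate, uniformly in $\gamma\ge0$,*
$$\frac{n_j}{n_a}\le(1+o(1))\,e^{2\gamma(m_j-m_a)}\,\frac{\omega_j(\gamma)}{\omega_a(\gamma)}.\tag{3}$$

A *schedule* is a deterministic, eventually nondecreasing sequence $\gamma_t\ge0$. When we specify one by a formula, finitely many initial values may be chosen arbitrarily.

**Theorem 1 (Exact criterion for consistency).** *Given a schedule, let $\kappa=\liminf_t\gamma_t/\log t\in[0,\infty]$. BelMan is asymptotically consistent on $\mu$ if and only if*
$$\gamma_t\to\infty\quad\text{and}\quad2\kappa\mu'\le1 .$$
*In that case $N_a(T)/T\to0$ almost surely for all $a\in S$. Otherwise $\liminf_TR_T/T>0$.*

The exposure of [BSB19] has $\kappa=1$, so it is consistent exactly when $\mu'\le1/2$. In particular, it has linear regret on the instance $(0.8,0.9)$ used in that paper's experiments. The failure comes from an unlucky start, which can be too rare to appear in a few simulations.

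The theorem in [BSB19] is preceded by an assumption on limiting posterior likelihood ratios. Its proof uses this assumption to bound $\sup_{X,\theta}|\log\mathbb P^a(X,\theta)|$, which is infinite for beta beliefs. Theorem 1 needs no such assumption. It also holds whichever exposure is used in the reverse I-projection, for instance that of the previous round.

## 3 Asymptotic Performance Analysis

**Deterministic exposures.** Schedules that are consistent on all instances have polynomial regret.

**Theorem 2 (Exact regret of schedules).**

*(a) Let $\gamma_t=\kappa\log t+c\log\log t$, with $c\in\mathbb R$ and $0<2\kappa\mu^*<1$. Let $a^*$ be an optimal arm. For every $a\in S$, almost surely and in $L^1$,*
$$\frac{N_a(T)}{T^{1-2\kappa\Delta_a}(\log T)^{-2c\Delta_a}}\longrightarrow\frac{\omega_a(\infty)}{k^*\,\omega_{a^*}(\infty)} .$$

*(b) If a schedule is consistent on all instances, then on every instance*
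$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge1-\Delta_{\min}.$$

With $\kappa=1/2$, part (a) applies to every instance and attains the exponent in (b). Part (a) also covers the published exposure when $\mu^*<1/2$. For example, the 20-arm experiment of [BSB19] has $\mu^*=0.25$, $\mu'=0.22$ and $c=15$. Its regret is therefore of order $T^{0.94}(\log T)^{-0.9}$, although it appears logarithmic over the simulated horizon.

**Data-driven exposures.** An *exposure rule* chooses $\gamma_t\ge0$ from the history, possibly at random, without knowing the horizon. It need not be monotone. It is *uniformly good* if $R_T=o(T^\epsilon)$ for every instance and every $\epsilon>0$.

A uniformly good rule must play each $a\in S$ at least about $\log T/d_a$ times. If it reaches that count at inverse exposure $g_a$, then by (3) arm $j$ has already been played at least about $W_j(g_a)/W_a(g_a)$ times as often. This motivates the following constant.

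**Definition 2 (Exposure constant).** For a *plan* $g\in[0,\infty)^K$ and $j\in S$, let
$$x_j(g)=\max_{a\in S}\frac{W_j(g_a)}{W_a(g_a)\,d_a},\qquad H(g;\mu)=\sum_{j\in S}\Delta_jx_j(g),\qquad C(\mu)=\min_gH(g;\mu).$$

The minimum is attained (Section B.2). Taking $a=j$ gives $x_j(g)\ge1/d_j$, so $C(\mu)\ge C_{\mathrm{LR}}(\mu)$.

To carry out a plan, define
$$L_t=\log(t+16),\qquad G_t=(\log L_t)^2,\qquad\varepsilon_t=L_t^{-1/8},$$
$$m^*=\max_am_a,\qquad\hat S=\{a:m_a<m^*-2\varepsilon_t\}.$$
Call arm $a$ *unsettled* if $n_a<L_t^2$ and $n_a\mathrm{kl}(m_a,m^*)<L_t$. A *planner* maps $(t,m)$ to a plan $\hat g$.

> **Algorithm 2 (Exposure rule).** In round $t$:
> 1. If $\min_an_a<\sqrt{L_t}$, set $\gamma_t=0$.
> 2. Otherwise, if some arm is unsettled, let $a$ be the first such arm. Set $\gamma_t=\min(\hat g_a,G_t)$ if $a\in\hat S$, and $\gamma_t=G_t$ if $a\notin\hat S$.
> 3. Otherwise, set $\gamma_t=L_t^2$.

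This rule outputs only the exposure. The arm is always chosen by the I-projection.

The optimal plan may not be unique, and alternating between optimal plans can be costly. We therefore adapt the sticky selection of [DK19]. Fix a continuous surjection $\Phi:[0,\infty)\to[0,\infty)^K$, for example by concatenating Peano curves. Let $Z_t$ be the set of $z$ such that $\Phi(z)$ minimises $H(\cdot\,;\nu)$ for some instance $\nu$ with $S(\nu)=\hat S$ and $\|\nu-m\|_\infty\le\varepsilon_t$. The *sticky planner* returns $\Phi(\inf Z_t)$, or $0$ if $Z_t$ is empty.

**Theorem 3 (Optimal regret of BelMan).** *With Algorithm 2 and the sticky planner, BelMan satisfies, on every instance,*
$$\lim_{T\to\infty}\frac{R_T}{\log T}=C(\mu).$$
*With any uniformly good exposure rule, it satisfies $\liminf_TR_T/\log T\ge C(\mu)$ on every instance.*

We do not claim that the sticky planner is computationally efficient. The proof shows that the trivial planner $\hat g=0$ already gives logarithmic regret, with constant at most $H(0;\mu)$. For two arms this is optimal.

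**Theorem 4 (Asymptotic efficiency).** *The equality $C(\mu)=C_{\mathrm{LR}}(\mu)$ holds if and only if each $a\in S$ maximises $j\mapsto d_jW_j(\gamma)$ over $S$ for some $\gamma\ge0$. This is always the case for $K=2$. For $K\ge3$ and $\mu^\epsilon=(\frac12+\epsilon,\frac12,\dots,\frac12,\frac12-\epsilon)$,*
$$\liminf_{\epsilon\to0}\frac{C(\mu^\epsilon)}{C_{\mathrm{LR}}(\mu^\epsilon)}\ge\frac{(K-2)e^{K/2}+2}{4K-6}>1 .$$

**Replacing the barycentre.** In this example the barycentre favours arms near the centre of the group. The outlying arm cannot be explored enough without over-exploring them. A different target removes the obstruction.

**Definition 3 (BelMan-J).** BelMan-J is Algorithm 1 with Step 1 replaced by
$$\bar{\mathbb Q}(X,\theta)\propto\theta^{\gamma_t-1/2}(1-\theta)^{-1/2}f_\theta(X).$$

The belief in this target is the Jeffreys prior updated with $\gamma_t$ fictitious successes. There is still one exposure, common to all arms.

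**Theorem 5 (Efficiency for any number of arms).** *Run BelMan-J with Algorithm 2 and the planner*
$$\hat g_a=\frac{m_a}{2\,\mathrm{kl}(m_a,m^*)}\log\frac{m^*(1-m_a)}{m_a(1-m^*)},\qquad a\in\hat S .$$
*Then $R_T/\log T\to C_{\mathrm{LR}}(\mu)$ for every $K$ and every instance.*

## 4 Application to Bounded Rewards

Let the arms have arbitrary distributions on $[0,1]$ with means in $(0,1)$. Following [AG12], on receiving a reward $x$, update the belief with a fresh $\mathrm{Bernoulli}(x)$ bit. The algorithm then faces a Bernoulli instance with the same means, and hence has the same regret. Theorems 1–5 therefore hold unchanged, with no parametric assumption on the rewards. The constants remain the Bernoulli ones, and the lower bounds concern rules that see only these bits.

## 5 Related Work

The Lai–Robbins constant is attained for Bernoulli rewards by KL-UCB [GC11], Thompson sampling [KKM12] and DMED [HT10]. IMED [HT15] and KL-UCB-switch [GHMS22] also have refined second-order terms. Other information-based rules are studied in [RCV16, BVMB23]. We do not improve the bounds for those algorithms. Our results determine what BelMan can achieve, which their analyses do not address, since BelMan can influence the choice of arm only through one scalar.

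The closest analogue of Theorems 1 and 2 concerns Boltzmann exploration. Consistent temperature rules were given in [SJLS00]. The authors of [CGLN17] showed that monotone schedules either explore too much or risk committing to a wrong arm. Our linear-regret argument uses their idea of an initial run of zeros. For BelMan we obtain the exact threshold on each instance, including the boundary case, and the leading constant of the regret. Almost-sure allocation laws for other index policies appear in [CK15].

The three steps of Algorithm 2 follow the estimation, exploration and exploitation pattern of OSSB [CMP17], and its test for unsettled arms is of the DMED type. Those algorithms choose arms directly, so the constraint behind $C(\mu)$ does not arise for them. Choosing the first solution compatible with a confidence region is due to [DK19], for finitely many answers. We use a curve to order a continuum of plans.

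## 6 Conclusion

BelMan allocates plays according to explicit weights determined by the exposure and the pseudobelief. This yields its exact region of consistency, its regret under logarithmic schedules, and its optimal regret over all uniformly good exposure rules. The barycentre prevents efficiency beyond two arms, whereas a tilted Jeffreys prior permits it. Our guarantees are asymptotic. Finite-time bounds and conjugate families other than the beta family remain open.

# Supplementary Material

Section A proves the results of Section 2, and Section B those of Section 3.

Throughout, each arm has its own i.i.d. reward sequence, whose entries are revealed by successive plays. For $n\ge2$, let $m_{a,n}$ be the posterior mean after $n-2$ rewards of arm $a$. It has the law of the average $\bar X_n$ of $n$ rewards, conditioned on the last two being $1$ and $0$. Hence, for every set $E$,
$$\Pr(m_{a,n}\in E)\le\frac{\Pr(\bar X_n\in E)}{\mu_a(1-\mu_a)}.\tag{4}$$
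The Hoeffding and Chernoff bounds thus apply to $m_{a,n}$ up to a constant factor. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on time.

## A Supplementary Material for Section 2 (Methodology)

### A.1 Proof of Lemma 1

By Fatou's lemma, $F$ is jointly lower semicontinuous in $(\bar\alpha,\bar\beta,\rho,u,w)$. By Hölder's inequality it is strictly convex in $(\bar\alpha,\bar\beta)$ where it is finite.

Choose a nondegenerate compact interval $I\subset(e^u,1-e^w)$. For some $\delta>0$, both $\log\theta\ge u+\delta$ and $\log(1-\theta)\ge w+\delta$ on $I$. Since $\theta+\rho(1-\theta)\ge\theta(1-\theta)$,
$$F(\bar\alpha,\bar\beta)\ge\delta(\bar\alpha+\bar\beta)+\log|I| .$$
So there is a unique minimiser. The same $I$ and a smaller $\delta$ work for all nearby parameters, and $F(1,1)$ is locally bounded. The minimiser is therefore locally bounded.

Now let the parameters converge. At each point of $(0,\infty)^2$, the value of $F$ converges. By lower semicontinuity, the limiting $F$ is no larger at a limit point of the minimisers than at any point of $(0,\infty)^2$. By convexity, its infimum over $(0,\infty)^2$ equals its infimum over $[0,\infty)^2$. The limit point is thus the unique minimiser, which proves continuity.

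If $\rho>0$, then $F=\infty$ on the boundary, so the minimiser is interior. Let $q$ be the probability density proportional to the integrand. For some $\pi\in[0,1]$,
$$q=\pi\,\mathrm{Beta}(\bar\alpha+1,\bar\beta)+(1-\pi)\,\mathrm{Beta}(\bar\alpha,\bar\beta+1).$$
Stationarity gives $\mathbb E_q\log\theta=u$ and $\mathbb E_q\log(1-\theta)=w$. Using $\psi(x+1)=\psi(x)+1/x$, these equations read
$$u=\psi(\bar\alpha)+\frac\pi{\bar\alpha}-\psi(\bar n)-\frac1{\bar n},\qquad w=\psi(\bar\beta)+\frac{1-\pi}{\bar\beta}-\psi(\bar n)-\frac1{\bar n}.\tag{5}$$
The weight $\pi$ cancels in the combination
$$\bar\alpha u+\bar\beta w=\bar\alpha\psi(\bar\alpha)+\bar\beta\psi(\bar\beta)-\bar n\psi(\bar n),$$
which gives (1). ∎

### A.2 Proof of Lemma 2

Write Stirling's formula as $\log\Gamma(x)=(x-\frac12)\log x-x+\frac12\log(2\pi)+r(x)$, where $0<r(x)<1/(12x)$. Set
$$\zeta_a=(\chi+r)(\alpha_a)+(\chi+r)(\beta_a)-(\chi+r)(n_a).$$
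Since $\alpha_a,\beta_a\ge1$, we have $-1/12<\zeta_a<5/3$. Moreover, $\zeta_a\to1/2$ as the beliefs concentrate.

Substitute Stirling's formula into the divergence between two beta distributions, using $\mathbb E_a\log\theta=\psi(\alpha_a)-\psi(n_a)$ and its analogue for $1-\theta$. Up to a term common to all arms, $D_{\mathrm{KL}}(\mathbb P^a\|\bar{\mathbb Q})$ equals
$$\tfrac12\log v_a-\zeta_a-\bar\alpha\,\mathbb E_a\log\theta-\bar\beta\,\mathbb E_a\log(1-\theta)-\gamma m_a .\tag{6}$$

Adding the common term $\bar\alpha\log\bar m+\bar\beta\log(1-\bar m)$ turns (6) into
$$\tfrac12\log v_a-\zeta_a+e_a-\gamma m_a,\qquad e_a=\bar n\,\mathbb E_a\mathrm{kl}(\bar m,\theta)\ge0 .$$
The average of the $e_a$ is the left side of (1). Hence $e_a<3K/2$, whichever exposure was used to compute the pseudobelief. Comparing the played arm $j$ with $a$ gives
$$\tfrac12\log(v_j/v_a)\le\gamma(m_j-m_a)+\tfrac74+\tfrac{3K}2,$$
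which implies (2).

As the beliefs concentrate, $v_a/n_a\to\mu_a(1-\mu_a)$, $\mathbb E_a\log\theta\to\log\mu_a$ and $\mathbb E_a\log(1-\theta)\to\log(1-\mu_a)$. By Lemma 1 and compactness of the range of $\rho$, we have $(\bar\alpha,\bar\beta)-(\bar\alpha_\gamma,\bar\beta_\gamma)\to0$ uniformly in $\gamma$, and these parameters stay bounded. So (6) equals
$$\tfrac12\log\frac{n_a}{\omega_a(\gamma)}-\gamma m_a+o(1)$$
uniformly in $\gamma$. This gives (3). ∎

### A.3 Proof of Theorem 1

Fix a path on which $m_{a,n}\to\mu_a$ for all $a$. Hidden constants may depend on this path. Call an arm *alive* if it is played infinitely often. Each $m_a$ converges to a point of $(0,1)$, equal to $\mu_a$ if $a$ is alive. In particular, $v_a\gtrsim n_a$.

Given $T$, let $j$ be a most played arm up to round $T$, and let $t\in[T/K,T]$ be the last of these rounds in which it is played. For large $T$ this arm is alive. Applying (2) in round $t$ gives, for every arm $a$,
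$$N_a(T)+2\gtrsim T\,e^{-2\gamma_t(m_j-m_a)}.\tag{7}$$

*Claim.* Let $\bar\mu$ be the largest mean of an alive arm. If $2\kappa\bar\mu\le1$, then all arms are alive.

Suppose that $a$ is not alive. Then $m_a$ is eventually a positive constant. So there is $\lambda\in(0,\bar\mu)$ such that $m_j-m_a\le\lambda$ in (7) for all large $T$. Since $N_a(T)$ is bounded, $e^{2\lambda\gamma_T}\gtrsim T$. Thus $2\kappa\lambda\ge1$, and $2\kappa\bar\mu>1$. This proves the claim.

*Sufficiency.* Assume $\gamma_t\to\infty$ and $2\kappa\mu'\le1$. If no optimal arm were alive, then $\bar\mu\le\mu'$ and the claim would give a contradiction. So some optimal arm is alive. Compare an alive arm $i\in S$ with it in (2), at the last round $t\le T$ in which $i$ is played. This round tends to infinity with $T$, and we obtain
$$N_i(T)\lesssim Te^{-\gamma_t\Delta_i}=o(T).$$
Arms that are not alive have bounded counts. Bounded convergence then gives $R_T=o(T)$.

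*Necessity of $\gamma_t\to\infty$.* Otherwise the schedule is bounded, and (7) gives $\liminf_TN_a(T)/T>0$ almost surely for all $a$. Fatou's lemma gives linear regret.

*Necessity of $2\kappa\mu'\le1$.* Suppose $2\kappa\mu'>1$, and choose $0<\lambda<\lambda'<\mu'$ with $2\kappa\lambda>1$. Let arm $a$ have mean $\mu'$. Choose $\ell$ such that, with probability at least $1/2$, we have $m_{a,n}\ge\lambda'$ for all $n\ge\ell$. Then choose $k$ so large that $1/(k+2)\le\min\{\lambda'-\lambda,1/(2\ell)\}$ and, for all $t>k$,
$$c_0\,t\,e^{-2\lambda\gamma_t}<\tfrac12,\qquad c_0\,\ell\,e^{-\gamma_t/\ell}<\tfrac12.\tag{8}$$

Let $E$ be the event that $m_{a,n}\ge\lambda'$ for all $n\ge\ell$ and that the first $k$ rewards of every optimal arm are zero. By independence, $\Pr(E)\ge\frac12(1-\mu^*)^{kk^*}>0$.

Suppose that on $E$ an optimal arm $j$ is played for the $(k+1)$th time, in a round $t>k$. Then $m_j=1/(k+2)$ and $v_j\ge1/2$. If $n_a\ge\ell$, then $m_a-m_j\ge\lambda$ and $v_a\le t$. If $n_a<\ell$, then $m_a\ge1/\ell$, so $m_a-m_j\ge1/(2\ell)$ and $v_a\le\ell$. In both cases (2) contradicts (8). Therefore
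$$R_T\ge\Delta_{\min}\Pr(E)\,(T-kk^*).\qquad∎$$

## B Supplementary Material for Section 3 (Asymptotic Performance Analysis)

### B.1 Proof of Theorem 2

*(a)* Let $\eta=(1-2\kappa\mu^*)/2\in(0,1/2)$ and $s=\lceil T^\eta\rceil$. Let $E_T$ be the event that
$$|m_{a,n}-\mu_a|\le(\log T)^{-2}\quad\text{for all }a\text{ and all }n\ge T^{\eta^2}.$$
By (4) and Hoeffding's inequality, $\Pr(E_T^c)=O(T^{-2})$. We prove the limit uniformly on $E_T$. The Borel–Cantelli lemma and the bound $N_a(T)\le T$ then give both modes of convergence.

Let $j$ be a most played arm up to round $s$, and consider its last play in those rounds. There $n_j\ge s/K\ge T^{\eta^2}$, so $v_j\gtrsim s$ and $m_j\le\mu^*+o(1)$. By (2), for large $T$ every arm satisfies
$$n_a\gtrsim s\,e^{-2\gamma_s(\mu^*+o(1))}=s^{2\eta-o(1)},\qquad\text{and hence}\quad n_a\ge T^{\eta^2}.$$

Consequently the beliefs concentrate uniformly over the rounds $t\in(s,T]$. In those rounds $\gamma_t|m_a-\mu_a|=O(1/\log T)$ and $\gamma_t\ge\gamma_s\to\infty$. Put $p_a(t)=\omega_a(\infty)e^{-2\gamma_t\Delta_a}$. By (3), whenever an arm $j$ is played in such a round,
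$$n_j\,p_a(t)\le(1+o(1))\,n_a\,p_j(t)\quad\text{for all }a.\tag{9}$$

We have $\sum_an_a=t-1+2K$ and $\sum_ap_a(t)\to P:=k^*\omega_{a^*}(\infty)$. Summing (9) over $a$ therefore gives $n_j\le(1+o(1))\,tp_j(t)/P$. Since $1-2\kappa\Delta_j>2\eta$, the function $tp_j(t)$ is eventually increasing and $s=o(Tp_j(T))$. Considering the last play of each arm, we obtain
$$N_j(T)\le(1+o(1))\,Tp_j(T)/P\quad\text{for all }j.$$

In particular, suboptimal arms have $o(T)$ plays, and each optimal arm has at most $(1+o(1))T/k^*$. The counts sum to $T$, so each optimal arm has $(1+o(1))T/k^*$ plays.

Now apply (9) in the last round $t\le T$ in which an optimal arm $j$ is played. Here $t>s$, $p_j(t)=P/k^*$ and $p_a(t)\ge p_a(T)$. This yields the matching bound
$$N_a(T)+2\ge(1-o(1))\,Tp_a(T)/P .$$

*(b)* By Theorem 1, $\gamma_t\to\infty$ and $\kappa\le1/2$. By the claim in Section A.3, all arms are almost surely alive. Fix $\epsilon>0$ and an arm $a$ with $\Delta_a=\Delta_{\min}$. By (7), almost surely,
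$$N_a(T)\ge Te^{-2\gamma_T(\Delta_a+\epsilon)}\quad\text{for all large }T,$$
the constants being absorbed because $\gamma_T\to\infty$. For large $T$ this inequality holds with probability at least $1/2$. Take expectations along a sequence on which $\gamma_T/\log T\to\kappa$, and let $\epsilon\to0$. ∎

### B.2 Existence of an Optimal Plan

The functions $\omega_a$ are bounded away from $0$ and $\infty$. As $\gamma\to\infty$, the ratio $W_j(\gamma)/W_a(\gamma)$ therefore tends to $\infty$ if $\mu_j>\mu_a$ and to $0$ if $\mu_j<\mu_a$. It equals $1$ if $\mu_j=\mu_a$. So there is a finite $g^\circ$ such that
$$\frac{W_j(\gamma)}{W_a(\gamma)d_a}\le\frac1{d_j}\qquad\text{whenever }\mu_a=\mu',\ j\in S,\ \gamma\ge g^\circ.\tag{10}$$

The term $a=j$ in $x_j(g)$ equals $1/d_j$. By (10), capping at $g^\circ$ the coordinates with $\mu_a=\mu'$ does not change $H$. The other coordinates in $S$ stay bounded along any minimising sequence, and coordinates outside $S$ do not affect $H$. Continuity now shows that the minimum is attained.

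### B.3 Proof of Theorem 3: Lower Bound

We use Theorem 2 of [LR85]: for every uniformly good strategy, every $a\in S$ and every $\epsilon>0$,
$$\Pr\bigl(N_a(T)\ge(1-\epsilon)\log T/d_a\bigr)\to1.\tag{11}$$

First, every arm is almost surely alive. Indeed, the event that $a$ is played at most $k$ times in total depends on the rewards of $a$ only through the first $k$. If it had positive probability, it would still have positive probability after raising $\mu_a$ to a value in $(\mu^*,1)$. Regret on that instance would be linear. Thus the beliefs concentrate almost surely.

Take a sequence of horizons realising $\liminf_TR_T/\log T$. By (11), it has a deterministic subsequence along which, almost surely, $\liminf N_a(T)/\log T\ge1/d_a$ for all $a\in S$. By Fatou's lemma it suffices to show that, along this subsequence,
$$\liminf\sum_{j\in S}\Delta_jN_j(T)/\log T\ge C(\mu)\quad\text{almost surely}.$$

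Fix a path with the above properties on which the left side is finite. Pass to a further subsequence that realises it and along which, for each $a\in S$:

- $N_a(T)/\log T\to y_a\in[1/d_a,\infty)$;
- the inverse exposure at the last play of $a$ up to round $T$ converges to some $g_a\in[0,\infty]$.

These last plays tend to infinity. Apply (3) at each of them, with $a$ as the played arm and $j\in S$ as the comparison arm.

If $g_a<\infty$, we obtain
$$y_j\ge y_a\frac{W_j(g_a)}{W_a(g_a)}\ge\frac{W_j(g_a)}{W_a(g_a)d_a}.$$
If $g_a=\infty$, then $\mu_a=\mu'$, since (3) would otherwise force $y_j=\infty$ for an arm $j$ of mean $\mu'$. In this case redefine $g_a=g^\circ$. Then (10) and $y_j\ge1/d_j$ again give $y_j\ge W_j(g_a)/(W_a(g_a)d_a)$.

Hence $y_j\ge x_j(g)$ for all $j\in S$, and $\sum_{j\in S}\Delta_jy_j\ge C(\mu)$. ∎

### B.4 Carrying Out a Plan

The argument of this section serves both BelMan and BelMan-J. It uses only the following properties, where $j$ is the arm played at inverse exposure $\gamma$ and $a$ is any arm.

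- **(P1)** $v_j\le c_0n_a(en_a)^{2\gamma}$.
- **(P2)** If $\gamma>0$, then $m_j\ge m_a-1/n_a-\log(2c_0n_a)/(2\gamma)$.
- **(P3)** If $j\in S$, $a\notin S$ and the beliefs are sufficiently concentrated, then $n_j\lesssim n_ae^{-\gamma\Delta_j}$, uniformly in $\gamma$.
- **(P4)** As the beliefs concentrate, $n_j/n_a\le(1+o(1))W_j(\gamma)/W_a(\gamma)$ uniformly for bounded $\gamma$, where the weights are positive and continuous in $\gamma$.

For BelMan, (P1)–(P3) follow from (2), and (P4) follows from (3).

Say that a planner *converges to $g$ at $\mu$* if, for each $a\in S$, we have $\hat g_a\to g_a$ as $t\to\infty$, uniformly over $\|m-\mu\|_\infty\le\varepsilon_t$. For such $m$ and large $t$, the definition of $\hat S$ gives $\hat S=S$.

**Lemma 3 (Steering).** *Assume (P1)–(P4), and let the planner converge to $g$ at $\mu$. Under Algorithm 2, every $j\in S$ satisfies*
$$\mathbb EN_j(T)\le(x_j(g)+o(1))\log T .$$

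*Proof.* Distinct plays of $j$ have distinct values of $n_j$. So any set of plays with $n_j\le M$ has at most $M$ elements.

Call a play of $j$ *typical* if $|m_j-\mu_j|\le\frac14\min(\Delta_j,\mu_j)$. By (4) and Hoeffding's inequality, the expected number of other plays is finite. At typical plays, $v_j\gtrsim n_j$. We count the typical plays up to round $T$ in four groups. All hidden constants below are deterministic.

*Step 1 rounds.* Apply (P1) with $\gamma=0$ and $a$ the least played arm. This gives $n_j\lesssim\sqrt{L_T}$, so there are $O(\sqrt{\log T})$ such plays.

*Step 2 rounds with $\|m-\mu\|_\infty>\varepsilon_t$.* Let $\sigma$ be the largest $n$ such that $|m_{i,n}-\mu_i|>n^{-1/4}$ for some arm $i$, or $\sigma=2$ if there is none. By (4) and Hoeffding's inequality, $\sigma$ is almost surely finite and $\Pr(\sigma=n)\lesssim e^{-2\sqrt n}$.

In these rounds all $n_i\ge\sqrt{L_t}$. Some arm therefore has $|m_i-\mu_i|>\varepsilon_t\ge n_i^{-1/4}$, and so $L_t\le\sigma^2$. Applying (P1) with the unsettled arm gives, for a constant $c_1$,
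$$n_j\lesssim L_t^2(eL_t^2)^{2G_t}\le\exp\{c_1(\log\sigma)^3\}.$$
The right side has finite expectation, so this group contributes $O(1)$.

*Step 2 rounds with $\|m-\mu\|_\infty\le\varepsilon_t$.* As $t\to\infty$, the beliefs concentrate uniformly over these rounds, and $\hat S=S$. Let $a$ be the unsettled arm selected by Algorithm 2.

If $a\notin S$, then $\gamma_t=G_t$, and (P3) gives $n_j\lesssim L_t^2e^{-\Delta_jG_t}\to0$. This is impossible after a deterministic time.

If $a\in S$, then $\gamma_t\to g_a$ and $n_a<L_t/\mathrm{kl}(m_a,m^*)=(1+o(1))L_t/d_a$. By (P4),
$$n_j\le(1+o(1))\frac{W_j(g_a)}{W_a(g_a)d_a}L_t\le(1+o(1))\,x_j(g)L_t .$$
For each $\epsilon>0$, this group thus contains at most $(1+\epsilon)x_j(g)L_T+O(1)$ plays.

*Step 3 rounds.* Here $\sqrt{L_t}\le n_a\le t+1$ for all $a$, and $\gamma_t=L_t^2$. So (P2) gives $m^*\le m_j+o(1)$. After a deterministic time, a typical play therefore implies $m^*\le\lambda:=\mu^*-\Delta_j/2$.

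Fix an optimal arm $a$. It satisfies $m_a\le m^*\le\lambda$ and is not unsettled. Hence
$$n_a\ge L_t^2\qquad\text{or}\qquad n_a\mathrm{kl}(m_a,\lambda)\ge L_t .$$
The difference $\mathrm{kl}(x,\mu^*)-\mathrm{kl}(x,\lambda)$ is decreasing in $x$. With $\delta=\mathrm{kl}(\lambda,\mu^*)/\mathrm{kl}(0,\lambda)>0$, it follows that for $x\le\lambda$,
$$\mathrm{kl}(x,\mu^*)\ge\mathrm{kl}(x,\lambda)+\mathrm{kl}(\lambda,\mu^*)\ge(1+\delta)\,\mathrm{kl}(x,\lambda).$$
For large $t$, both alternatives thus give $n_a\mathrm{kl}(m_a,\mu^*)\ge(1+\delta)L_t$. By (4), Chernoff's bound and a union bound over $n_a$, the probability of such a play in round $t$ is
$$\lesssim\sum_{n\ge2}\exp\bigl(-\max\{(1+\delta)L_t,\ n\,\mathrm{kl}(\lambda,\mu^*)\}\bigr)\lesssim L_t\,t^{-1-\delta}.$$
This is summable in $t$, so the group contributes $O(1)$.

Adding the four groups and letting $\epsilon\to0$ proves the lemma. ∎

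### B.5 Proof of Theorem 3: Upper Bound

Let $z^*$ be the smallest $z$ such that $\Phi(z)$ minimises $H(\cdot\,;\mu)$. It exists by Section B.2 and continuity. We show that the sticky planner converges to $\Phi(z^*)$ at $\mu$.

For large $t$ and $\|m-\mu\|_\infty\le\varepsilon_t$, the choice $\nu=\mu$ is allowed in the definition of $Z_t$. So $\inf Z_t\le z^*$.

Suppose that $\inf Z_t$ does not tend to $z^*$ uniformly over such $m$. Then there are points $z_k\to z<z^*$ and instances $\nu_k\to\mu$ with $S(\nu_k)=S$, such that $\Phi(z_k)$ minimises $H(\cdot\,;\nu_k)$. In particular,
$$H(\Phi(z_k);\nu_k)\le H(\Phi(z^*);\nu_k).$$
By Lemma 1, $H$ is jointly continuous in the plan and the instance when the suboptimal set is fixed. In the limit, $H(\Phi(z);\mu)\le C(\mu)$, which contradicts the minimality of $z^*$.

Lemma 3 now gives $\limsup_TR_T/\log T\le C(\mu)$ on every instance. The rule is therefore uniformly good, and Section B.3 supplies the matching lower bound. ∎

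### B.6 Proof of Theorem 4

The minimum in Definition 2 is attained and $x_j\ge1/d_j$. So $C=C_{\mathrm{LR}}$ exactly when some plan satisfies $d_jW_j(g_a)\le d_aW_a(g_a)$ for all $a,j\in S$. This is the stated criterion, and it is trivial when $|S|=1$.

For $\mu^\epsilon$, the limiting parameters are $u=w=-\log2-\lambda$, where $\lambda=-\frac1K\log(1-4\epsilon^2)$. We drop the subscript $\gamma$ from the pseudobelief parameters. All limits below are as $\epsilon\to0$, uniformly in $\gamma\in[0,\infty)$.

By (5) and $u=w$, we have $\psi(\bar\alpha)\le\psi(\bar\beta+1)$ and $\psi(\bar\beta)\le\psi(\bar\alpha+1)$. Thus $|\bar\alpha-\bar\beta|\le1$.

Both components of the mixture $q$ in Section A.1 have parameter sum $\bar n+1$. Jensen's inequality therefore gives
$$e^{-2\lambda}=\exp\mathbb E_q\log(4\theta(1-\theta))\le\mathbb E_q[4\theta(1-\theta)]\le\frac{\bar n+1}{\bar n+2}.$$
It follows that $\bar n\to\infty$, and hence $\bar\alpha,\bar\beta\to\infty$. Identity (1) now yields
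$$\bar n\,\mathrm{kl}(\bar m,\tfrac12)+\bar n\lambda\to\tfrac12 .$$
The first term is at most $\bar n(2\bar m-1)^2\le1/\bar n$, so $\bar n\lambda\to1/2$.

For an arm $j$ of mean $1/2$, Definition 1 then gives
$$\log\frac{W_j(\gamma)}{W_K(\gamma)}=2\gamma\epsilon+(\bar n-1)K\lambda+(\bar\alpha-\bar\beta)\log\frac{1+2\epsilon}{1-2\epsilon}\ge\frac K2-o(1).$$
Every plan thus has $x_j\ge(e^{K/2}-o(1))/d_K$ for these $K-2$ arms, and $x_K\ge1/d_K$. Since $d_j\sim2\epsilon^2$ and $d_K\sim8\epsilon^2$,
$$C(\mu^\epsilon)\ge\frac{(K-2)e^{K/2}+2-o(1)}{8\epsilon},\qquad C_{\mathrm{LR}}(\mu^\epsilon)\sim\frac{4(K-2)+2}{8\epsilon}.$$
The resulting bound on the ratio exceeds $1$ because $e^{3/2}>4$. ∎

### B.7 Proof of Theorem 5

*The weights of BelMan-J.* Let $\tilde m_a=\exp(\mathbb E_a\log\theta)$. Jensen's inequality and the bounds on $\chi$ give $m_ae^{-1/\alpha_a}\le\tilde m_a\le m_a$. In particular,
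$$\max\{1/(en_a),\ m_a-1/n_a\}\le\tilde m_a\le m_a.\tag{12}$$

Use (6) without its last term, with $\bar\alpha=\gamma+\frac12$ and $\bar\beta=\frac12$. It shows that BelMan-J minimises
$$\tfrac12\log n_a-\gamma\log\tilde m_a-\zeta_a+\xi_a,\qquad\xi_a=\tfrac12\,\mathbb E_a\log\frac{m_a(1-m_a)}{\theta(1-\theta)}.$$
Here $0\le\xi_a\le\frac1{2\alpha_a}+\frac1{2\beta_a}\le1$. The played arm $j$ therefore satisfies
$$n_j\le e^6\,n_a\,(\tilde m_j/\tilde m_a)^{2\gamma},\tag{13}$$
and the factor $e^6$ can be replaced by $1+o(1)$ as the beliefs concentrate.

Property (P1) follows from (12) and (13). So do (P2) and (P3), using $y-x\le\log(y/x)$ for $0<x\le y\le1$. Property (P4) holds with $W_a(\gamma)=\mu_a^{2\gamma}$.

*The plan.* Write $D(x)=\mathrm{kl}(x,\mu^*)$, so that $D'(x)=\operatorname{logit}x-\operatorname{logit}\mu^*$. The planner of Theorem 5 converges at $\mu$ to
$$g_a=-\frac{\mu_aD'(\mu_a)}{2D(\mu_a)}>0,\qquad a\in S .$$

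For $r<\log\mu^*$,
$$D(e^r)=\int_r^{\log\mu^*}e^s\bigl(\operatorname{logit}\mu^*-\operatorname{logit}e^s\bigr)\,ds .$$
The function $\operatorname{logit}e^s=s-\log(1-e^s)$ is convex. The bracket is thus positive and concave on $(-\infty,\log\mu^*)$, and the integrand, extended by zero, is log-concave. Marginals of log-concave functions are log-concave [Pré73]. Applied to the integrand times $\mathbf 1\{s\ge r\}$, this shows that $r\mapsto\log D(e^r)$ is concave.

By the choice of $g_a$, the concave function $r\mapsto2g_ar+\log D(e^r)$ has zero derivative at $r=\log\mu_a$. It is therefore maximal there, which gives
$$\mu_j^{2g_a}d_j\le\mu_a^{2g_a}d_a\qquad\text{for all }a,j\in S .$$
Hence $x_j(g)=1/d_j$ for all $j\in S$. Lemma 3 gives $\limsup_TR_T/\log T\le C_{\mathrm{LR}}(\mu)$ on every instance, and (11) gives the matching lower bound. ∎
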